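\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ACE}{\mathrm{ACE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vk}{\mathbf{k}}

\title{\Large\textbf{Whether quantum noise could have faked the effect of a drug is undecidable in many-arm trials with three outcomes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When patients do not comply, a randomized trial gives only bounds on the average effect of a drug. For classical latent factors the best bounds are the values of a linear program. Janzing and Beth showed that these bounds can fail for quantum latent factors. We prove that, in the standard tensor-product model, no algorithm can replace the linear program. Consider one drug, which is taken or not, three outcome levels, and a fixed, sufficiently large number of arms. The best lower bound that is valid for quantum latent factors is then an uncomputable function of the exact observed probabilities. Even for rational data that have a classical explanation, and for which every classical explanation gives an effect of at least $1/300$, it is undecidable whether a quantum model with average effect zero produces the same data. No computable function bounds the entanglement that such a model needs. Three is the least number of outcome levels for which this happens: with two levels the quantum bounds can be computed exactly, for any number of arms.
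\end{abstract}

\section{The problem of certifying a drug against quantum noise}

In a randomized trial each patient is assigned to an arm $Z$, for example to one of several kinds of advice or incentive. The patient then takes the drug ($X=1$) or does not ($X=0$), and an outcome $Y$ is recorded. One would like to know the average causal effect, $\ACE$: the mean outcome if everybody took the drug, minus the mean outcome if nobody did. Since latent factors can influence both the decision and the outcome, the data confine this number only to an interval. If the lower end of the interval is positive, the trial has shown that the drug works.

For classical latent factors the interval is well understood. Balke and Pearl \cite{BP} found it in closed form for binary variables, sharpening the natural bounds of Robins and Manski \cite{Robins,Manski}. Richardson and Robins \cite{RR} treated any number of arms. Song, Guo, Chan and Richardson \cite{SGCR} gave an explicit linear program for all finite ranges of the variables.

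Janzing and Beth \cite{JB} asked which of these conclusions survive if the latent factors are quantum. They proved that the natural bounds do. They also showed that a singlet state can make the Balke--Pearl lower bound about $13\%$ when the true effect is zero. Later work found quantum violations of inequalities on the observed data alone \cite{Chaves,VH}, and violations involving more general interventions \cite{Poderini,LBW}. Gachechiladze, Miklin and Chaves \cite{GMC} raised the faked effect to $3-2\sqrt2$, derived a valid quantum bound for binary variables, and explained how to obtain further bounds by semidefinite programming.

This leaves the question of what should take the place of the classical bounds. A statistician who does not wish to assume that patients are classical needs to know whether the data still prove effectiveness. We show that there is no general procedure for finding out. The obstruction appears in one fixed design, with a large number of arms, a single drug, and the three outcomes ``worse'', ``unchanged'' and ``better''. For this design the best quantum bound cannot be computed, and every effective list of valid, computable bounds misses some data that do prove effectiveness. With two outcomes the best quantum bound is computable.

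The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}, which followed work of Slofstra \cite{Slofstra}. It concerns Bell experiments of unbounded size, and it remains true for one-bit answers if the number of questions may grow \cite{CCT}. The closest result for a fixed size is due to Fu, Miller and Slofstra \cite{FMS}: exact membership in the closed set of quantum correlations is undecidable when both parties have sufficiently many settings and outcomes. These results do not apply to a drug trial. The patient's body has only two settings, with three outcomes each. Its setting is chosen by the patient, so half of the Bell statistics are never seen. Finally, data that mislead a statistician must have a classical explanation. Our main construction (Sections~\ref{trial} and~\ref{sound}) makes a trial test an arbitrary configuration of subspaces under all three restrictions.

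\section{The classical bounds}

Let $Z$ take $n$ values, and let $X\in\{0,1\}$ and $Y\in\{0,\dots,r-1\}$. A \emph{table} $p$ consists of one probability distribution $p(x,y|z)$ for each arm $z$, called the \emph{row} of that arm. As in \cite{JB}, we treat the table as known exactly.

In a classical model a latent random variable, independent of $Z$, determines the decision in every arm and the two potential outcomes $Y(0),Y(1)$. The effect is the expectation of $Y(1)-Y(0)$. By \cite[Theorem 1]{SGCR}, a distribution $\pi$ of $(Y(0),Y(1))$ occurs in a classical model of $p$ if and only if
\begin{equation}\label{hall}
\pi(S\times T)\le p(X=0,Y\in S|z)+p(X=1,Y\in T|z)
\end{equation}
for all arms $z$ and all sets $S,T$ of outcomes. The best classical lower bound $L_C(p)$ is the minimum of the effect subject to (\ref{hall}).

\section{Quantum latent factors and the main theorem}

We use the model that underlies the singlet example of \cite{JB} and the later work \cite{Chaves,VH,GMC}.
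\begin{enumerate}
\item The latent factors are a unit vector $\psi\in\cH_A\otimes\cH_B$, independent of the arm. The dimensions are arbitrary. We write $\av{\cdot}$ for expectations in $\psi$.
\item The decision in arm $z$ is a measurement on $\cH_A$. An operator $0\le A_z\le1$ describes the event $X=0$.
\item The outcome under treatment $x$ is a measurement (POVM) $(B^x_y)_y$ on $\cH_B$, independent of the arm.
\end{enumerate}
Thus
\[
p(0,y|z)=\av{A_z\otimes B^0_y},\qquad p(1,y|z)=\av{(1-A_z)\otimes B^1_y},\qquad
\ACE=\sum_y y\,\av{1\otimes(B^1_y-B^0_y)}.
\]
Mixed states give nothing more, and by Naimark dilation the $B^x_y$ may be assumed to be projections. Janzing and Beth also discuss a wider class of models, without a division into two systems, in which the arm is only required to have no direct effect on average. Our theorem is not about that class.

Let $L_Q(p)$ be the infimum of $\ACE$ over all quantum models of $p$. This is the best lower bound that is safe against quantum noise. Upper bounds are obtained by reversing the order of the outcomes.

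\begin{theorem}\label{main}
There is an integer $n_0$ with the following property. Let $n\ge n_0$ and $r\ge3$. From a Turing machine $M$ and an integer $l\ge1$ one can compute a rational table $p_{M,l}$ with $n$ arms and $r$ outcome levels such that:
\begin{enumerate}
\item[(a)] $p_{M,l}$ has a classical model, $L_C(p_{M,l})\ge1/300$, and $L_Q(p_{M,l})\ge0$.
\item[(b)] If $M$ halts, every $p_{M,l}$ has a finite-dimensional quantum model with $\ACE=0$.
\item[(c)] If $M$ does not halt, then $L_Q(p_{M,l})>0$ for all sufficiently large $l$.
\end{enumerate}
\end{theorem}

Call a rational table \emph{classically conclusive} if it has a classical model and $L_C\ge1/300$. Call it \emph{fakeable} if it has a finite-dimensional quantum model with $\ACE=0$.

\begin{corollary}\label{undec}
Fix $n\ge n_0$ and $r\ge3$, and consider classically conclusive tables. There is no algorithm that halts on all those with $L_Q>0$ and on none that are fakeable. In particular, neither fakeability nor $L_Q>0$ is decidable, and no algorithm computes $L_Q$ to every requested accuracy.
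\end{corollary}

\begin{proof}
Running such an algorithm on all $p_{M,l}$ in parallel would recognize the machines that do not halt, which is impossible. A decision procedure for either property would give such an algorithm. So would approximations to $L_Q$, refined until they show that it is positive.
\end{proof}

The proof of Theorem~\ref{main} uses some standard facts about operator algebras \cite{BO}. A \emph{tracial algebra} $(\cN,\tau)$ is a von Neumann algebra with a faithful normal tracial state. We put $\|T\|_2=\tau(T^*T)^{1/2}$ and $\|T\|_1=\tau(|T|)$. The algebra is \emph{embeddable} if the $*$-moments of every finite tuple of contractions are limits of the $*$-moments of matrix contractions, taken with the normalized trace. Projective measurements can then be approximated by projective measurements. Embeddability passes to nonzero corners $e\cN e$ and to tracial ultraproducts. We also use two deeper results.

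\medskip\noindent
\textbf{Fact A} (\cite{MIP}, with the description of synchronous strategies in \cite{PSSTW}). From a Turing machine $M$ one can compute a finite two-player game with the following property. If $M$ halts, there are projective measurements $(E^x_\alpha)_\alpha$ in a matrix algebra such that $E^x_\alpha E^y_\beta=0$ whenever the questions $x,y$ can occur and the answers $\alpha,\beta$ lose. If $M$ does not halt, no finite-dimensional strategy wins with probability above $1/2$.

\medskip\noindent
\textbf{Fact B} (Connes and Kirchberg; see \cite[Theorem 6.2.7]{BO}). Let $\mathcal A\subset B(\cH)$ be a separable unital $C^*$-algebra. Let $\varphi$ be a state on $B(\cH)$ with $\varphi(aT)=\varphi(Ta)$ for all $a\in\mathcal A$ and $T\in B(\cH)$. Then the tracial algebra generated by $\mathcal A$ in the GNS representation of $\varphi|_{\mathcal A}$ is embeddable.

\section{Halting machines and angles between subspaces}

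An \emph{angle problem} consists of an integer $k\ge2$, a set $V$ divided into $m$ groups of $k$ elements, a set $\cE\subset V\times V$, and rational numbers $c_{st}\in[0,1]$ for $(s,t)\in\cE$. All pairs inside a group belong to $\cE$, with $c_{ss}=1$ and $c_{st}=0$ for $s\ne t$. A \emph{solution} is a family of projections $E_s$ in a tracial algebra with
\begin{equation}\label{angle}
\tau(E_s)=1/k\quad(s\in V),\qquad E_sE_tE_s=c_{st}E_s\quad((s,t)\in\cE).
\end{equation}
Then $\sum_sE_s=m$. Since the traces are equal, also $E_tE_sE_t=c_{st}E_t$.

\begin{proposition}\label{angles}
There are fixed $k,V,\cE$ such that from a Turing machine $M$ one can compute numbers $c_{st}$ with the following property. If $M$ halts, the angle problem has a matrix solution. Otherwise it has no solution in an embeddable algebra.
\end{proposition}

\begin{proof}
We pass through three reformulations. Each preserves the existence of a matrix solution in the forward direction, and of an embeddable solution in the backward direction. Step 2 stores the input in the digits of one parameter, a device known from \cite{CPW}. Step 3 is a version of von Staudt's encoding of arithmetic by subspaces.

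\emph{Step 1: three generators.} Number the projections of Fact A as $E_0,\dots,E_{d-1}$. The conditions for a perfect strategy say that certain products of operators $E_s$ and $1-E_s$ vanish. These are $E^x_\alpha E^x_\beta$ for $\alpha\ne\beta$, the products $\prod_\alpha(1-E^x_\alpha)$, and the losing products. A solution in an embeddable algebra gives maximally entangled strategies whose winning probabilities tend to $1$, so it exists only if $M$ halts.

Let $a,f$ be projections and $b$ a unitary. Put $a_s=b^{-s}ab^s$ and $f_s=b^{-s}fb^s$ for $0\le s<d$. Require that the following vanish: each of the above products, written with $a_s$ for $E_s$ and followed by $f$; each $(1-f)a_sf$; and $\prod_s(1-f_s)$. These are finitely many words in the letters
\[
(g_1,\dots,g_6)=(a,\,1-a,\,f,\,1-f,\,b,\,b^*).
\]
Given the $E_s$, take $a=\bigoplus_sE_s$, let $b$ shift the summands cyclically, and let $f$ project onto summand $0$. Conversely, if the words vanish, then $f\ne0$, $f$ commutes with the $a_s$, and the $a_sf$ solve the original conditions in the corner of $f$.

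\emph{Step 2: a fixed system.} Consider contractions $a,b,f,e,\Delta_0,\dots,\Delta_6,U,S,\Theta,\Lambda$. Require that $a,f,e,\Delta_j$ are projections with $\sum_j\Delta_j=1$, that $b,U$ are unitary, that $a,b,f$ commute with $U$ and $e$, that $\Theta$ commutes with the $\Delta_j$, and that
\begin{align*}
U^*\Lambda U-\Lambda&=e-\nu,\\
U^*\Theta U&=20\,\Theta-\textstyle\sum_j3j\Delta_j,&\Theta e&=\theta e,\\
U^*SU&=\Delta_0+\textstyle\sum_{j\ge1}g_jS\Delta_j,&S\Delta_0&=0.
\end{align*}
Only the two numbers $\nu,\theta$ depend on $M$. Spell each word of Step 1 from right to left by the indices of its letters, put a $0$ before it, and concatenate. Call the result $j_0\dots j_{N-1}$ and extend it periodically. Put
\[
\theta_i=\sum_{h\ge0}3j_{i+h}\,20^{-h-1}\in[0,1),\qquad\theta=\theta_0,\qquad\nu=1/N.
\]
These numbers are rational, and $\theta_{i+1}=20\theta_i-3j_i$.

Suppose the words vanish in a matrix algebra. Tensor with $\C^N$ and let $U|i\rangle=|i+1\bmod N\rangle$ and $e=|0\rangle\langle0|$. Let $\Delta_j$ project onto the positions with $j_i=j$, and put $\Theta=\mathrm{diag}(\theta_i)$ and $\Lambda=\mathrm{diag}(0,1-\frac1N,\dots,\frac1N)$. Put $S=\mathrm{diag}(S_i)$, where $S_{i+1}=1$ if $j_i=0$ and $S_{i+1}=g_{j_i}S_i$ otherwise. If $j_i=0$, then $S_i$ is a complete word and vanishes. All equations hold.

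Conversely, take a solution in a tracial algebra. The first equation gives $\tau(e)=\nu>0$. Put $\xi_i=U^ie$ and suppose $\Theta\xi_i=\theta_i\xi_i$, which is true for $i=0$. Then
\[
(U^*\Theta U)\Delta_j\xi_i=\big(\theta_{i+1}+3(j_i-j)\big)\Delta_j\xi_i .
\]
Since $\|\Theta\|\le1$, we get $\Delta_j\xi_i=0$ for $j\ne j_i$. Hence $\Delta_{j_i}\xi_i=\xi_i$ and $\Theta\xi_{i+1}=\theta_{i+1}\xi_{i+1}$, so both statements hold for all $i\ge0$. Now put $S_i=U^{-i}S\xi_i$. If $j_i=0$, then $S_i=0$ and $S_{i+1}=e$. Otherwise $S_{i+1}=g_{j_i}S_i$. Thus all words vanish in the corner of $e$.

\emph{Step 3: angles.} Write each unknown as the average of two unitaries, which is possible for every matrix contraction. Expand the equations, and introduce new unitaries for adjoints, partial products and copies. We obtain a system for unitaries $u_1=1,u_2,\dots,u_k$ with equations of two kinds:
\[
\textstyle\sum_i\rho_iu_i=0\quad(0\ne\rho\in\mathbb Q^k),\qquad\qquad u_h=u_ju_i\quad(1,i,j,h\text{ distinct}).
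\]
Only the coefficient vectors $\rho$ depend on $M$.

List these vectors together with the basis vectors $\delta_i$, the vectors $\delta_i\pm\delta_j$ for $i\ne j$, and $\mathbf 1=\sum_i\delta_i$. Each entry of the list is an element of $V$. For every two entries let $c$ be the squared cosine of the angle between them. In any solution, (\ref{angle}) shows that $e_{ij}=kE_{\delta_i}E_{\mathbf 1}E_{\delta_j}$ are matrix units with $\sum_ie_{ii}=1$. So $\cN=M_k(\cN_1)$ for a corner $\cN_1$.

We claim that $E_\rho$ is the scalar matrix $R_\rho=\rho\rho^T/|\rho|^2$ for every entry $\rho$. It suffices to show $\tau(E_\rho R_\rho)=1/k$. For $\delta_i$ and $\mathbf 1$ the claim holds by construction. For $\rho=\delta_i+\delta_j$ we have $E_\rho\le e_{ii}+e_{jj}$, and the compression of $E_{\mathbf 1}$ to these two coordinates is $(2/k)R_\rho$. Thus $\tau(E_\rho E_{\mathbf 1})=2/k^2$ gives the claim. For general $\rho$, the identity $\tau(E_\rho B)=\tau(R_\rho B)$ now holds for $B=R_{\delta_i}$ and $B=R_{\delta_i+\delta_j}$. These span the real symmetric matrices, so it holds for $B=R_\rho$.

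Add an element $\star$ with $c=1/k$ against every $\delta_i$. This says exactly that $E_\star=(u_iu_j^*/k)_{ij}$ for unitaries $u_i\in\cN_1$ with $u_1=1$. A linear equation is then equivalent to $E_\star\perp E_\rho$, that is, to $c_{\star\rho}=0$.

For each equation $u_h=u_ju_i$ add three elements, supported on the coordinates $\{1,j\}$, $\{i,h\}$ and $\{1,i,j,h\}$. Support is imposed by orthogonality to the other $\delta$'s. Require the first two to be orthogonal to $\star$. By their traces, they are the range projections of the columns $(1,-u_j)^T$ and $(u_i,-u_h)^T$. Require the third to be orthogonal to these two, to $\delta_1-\delta_i$, and to $\delta_j-\delta_h$. For a vector $x$ in its range these conditions read
\[
x_i=x_1,\qquad x_h=x_j,\qquad x_j=u_jx_1,\qquad x_h=u_hu_i^*x_i .
\]
The largest projection satisfying them has trace $1/k$ times the normalized trace of the kernel projection of $u_j-u_hu_i^*$. So the third projection exists if and only if $u_h=u_ju_i$.

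Finally, complete each element to a group by $k-1$ new ones. A matrix solution extends to them.
\end{proof}

\section{A trial that tests angles}\label{trial}

Fix an angle problem and a rational $\eps$ with $0<\eps<1/(25m)$. We construct a table $p_\eps$ with $r=3$.

The idea is that two binary measurements split a space into blocks, labelled by the angle between the measurements. The third outcome lets us couple one distinguished block weakly to all others, through the subspaces $E_s$. A linear combination of the measurement operators has enough free coefficients to vanish on one vector in each of three chosen blocks. An arm tuned to this combination responds, to first order in $\eps$, to the angle between two chosen subspaces.

Write $F_1,F_2,F_3$ for the projections of the outcomes $Y=0,1,2$ without the drug. Write $G_1,G_2,G_3$ for those of $Y=2,1,0$ with the drug; note the reversed order. Put
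\[
P=F_1+F_2,\qquad Q=G_1+G_2,\qquad D=P-Q.
\]
In every model,
\begin{equation}\label{ace}
\ACE=\av{F_1+P+G_1+Q}-2 .
\end{equation}

\subsection*{The reference model}

Take any projections $E_s$ on $\C^d$ of rank $d/k$ with $\sum_sE_s=m$. The \emph{blocks} are labelled by $v\in\{0\}\cup V\cup V'$, where $V'=\{s':s\in V\}$ is a copy of $V$. Put $\cH_0=\C^d$ and $\cH_s=\cH_{s'}=E_s\C^d$. The reference algebra is
\[
B\Big(\bigoplus_v\C^2\otimes\cH_v\Big)\oplus\C^4 ,
\]
and $e_v$ is the projection onto block $v$. Put
\[
\omega=\frac1{25(2+5m)},\qquad w=\omega/k .
\]
On the first summand the trace $\tau_0$ is $\omega/d$ times the usual trace. The second summand describes four classical types of patient, with outcome indices $(i,j)\in\{1,3\}^2$ for $(F,G)$. Each type has weight $6/25$, except that $(1,1)$ has weight $6/25+\omega m$. The total weight is $2\omega(1+2m)+24/25+\omega m=1$.

Let $\sigma_0=1/2$, and choose distinct rationals $\sigma_v\in(2/5,1/2)$ for the other blocks. On block $v$ let $P$ and $Q$ project the factor $\C^2$ onto $\vp=(1,0)$ and $\vq_v=(\sqrt{1-\sigma_v^2},\sigma_v)$. There $D$ has eigenvalues $\pm\sigma_v$. Define two isometries from $\C^d$, into the blocks $\{0\}\cup V$ and $\{0\}\cup V'$ respectively:
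\[
J\xi=\sqrt{1-m\eps^2}\;\vp\otimes\xi\ \oplus\ \bigoplus_s\eps\,\vp\otimes E_s\xi,\qquad
J'\xi=\sqrt{1-m\eps^2}\;\vq_0\otimes\xi\ \oplus\ \bigoplus_s\eps\,\vq_{s'}\otimes E_s\xi .
\]
On the first summand put
\[
F_1=JJ^*+\sum_sPe_{s'},\qquad G_1=J'J'^*+\sum_sQe_s .
\]
These are subprojections of $P$ and $Q$, so all $F_i,G_j$ are now defined. We have $\tau_0(F_2)=\tau_0(G_2)=\omega m$. The extra weight of type $(1,1)$ was chosen so that
\begin{equation}\label{zero}
\tau_0(F_1+P+G_1+Q)=2 .
\end{equation}

\subsection*{The arms}

An arm is specified by an operator $0\le A\le1$ in the reference algebra. Its row consists of the numbers $\tau_0(AF_i)$ for $X=0$ and $\tau_0((1-A)G_j)$ for $X=1$. We use three kinds of arms, and write $1[\,\cdot\,]$ for spectral projections.

\emph{First kind:} $A=F_1,\ P,\ 1-G_1,\ 1-Q$.

\emph{Second kind:} $A=1[D\ge\lambda]$, for each eigenvalue $\lambda>-1$ of $D$.

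The diagonal blocks of $F_1$ and $G_1$ are rational multiples of those of $P$ and $Q$, and no off-diagonal block is nonzero for both $F_1$ and $G_1$. Hence these rows are rational and do not depend on the choice of the $E_s$.

\emph{Third kind.} For $(s,t)\in\cE$ put
\[
\alpha_s=\frac{1-4\sigma_s^2}{2+4\sigma_s^2},\qquad\beta_t=\frac{1-4\sigma_{t'}^2}{2-4\sigma_{t'}^2},\qquad
h=D-\tfrac12+\alpha_sF_2+\beta_tG_2 .
\]
Both coefficients lie in $(0,1/2)$. Let $h^\circ$ be the same expression with $F_2,G_2$ replaced by
\[
F_2^\circ=\sum_{v\in V}Pe_v,\qquad G_2^\circ=\sum_{v\in V'}Qe_v .
\]
On the classical types $h^\circ=D-\frac12$ is invertible. On block $v$ it is a $2\times2$ matrix, whose determinant is
\[
\tfrac14-\sigma_0^2\quad(v=0),\qquad
\tfrac14-\tfrac{\alpha_s}2-(1+\alpha_s)\sigma_v^2\quad(v\in V),\qquad
\tfrac14-\tfrac{\beta_t}2-(1-\beta_t)\sigma_v^2\quad(v\in V').
\]
This vanishes exactly for $v=0,s,t'$. In each of these three blocks the matrix is not scalar, so its kernel is spanned by one real unit vector $\vk_v$, which depends only on $v$. This vector is orthogonal to neither $\vp$ nor $\vq_v$: if it were orthogonal to one, the kernel equation would make it parallel to the other, but $\av{\vp,\vq_v}\ne0$.

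Let $\kappa_v$ project onto $\vk_v\otimes\cH_v$. Then $\kappa=\kappa_0+\kappa_s+\kappa_{t'}$ is the kernel projection of $h^\circ$. Let $\Pi_\pm$ be its positive and negative spectral projections. Define the positive numbers
\[
\eta_s=|\av{\vk_0,\vp}\av{\vp,\vk_s}|,\qquad\eta_{t'}=|\av{\vk_0,\vq_0}\av{\vq_{t'},\vk_{t'}}|,\qquad
\gamma_s=\alpha_s\eta_s,\qquad\gamma_{t'}=\beta_t\eta_{t'},
\]
and the operators
\begin{equation}\label{TW}
T_s=-\frac{\kappa_0F_1\kappa_s}{\eps\eta_s},\qquad T_{t'}=-\frac{\kappa_0G_1\kappa_{t'}}{\eps\eta_{t'}},\qquad
W=\gamma_sT_s+\gamma_{t'}T_{t'},\qquad H=W+W^* .
\end{equation}
In the reference model $T_v/\sqrt{1-m\eps^2}$ is $\pm|\vk_0\rangle\langle\vk_v|$ tensored with the inclusion $\cH_v\to\cH_0$. Put $H_0=H/\sqrt{1-m\eps^2}$, which does not depend on $\eps$.

To define the arms of the pair $(s,t)$, choose the projections so that $E_sE_tE_s=c_{st}E_s$ for this one pair. This is always possible: take $d=k$ and let each group come from a suitable orthonormal basis. The positive eigenvalues of $H_0$ are then the nonzero numbers among $\mu_1,\mu_2\ge0$, each with weight $w$, where $\mu_1^2,\mu_2^2$ are the roots of
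\begin{equation}\label{char}
x^2-(\gamma_s^2+\gamma_{t'}^2)\,x+\gamma_s^2\gamma_{t'}^2(1-c_{st}).
\end{equation}
For each positive eigenvalue $\mu$ we use the arm
\[
A=\Pi_++C_\mu,\qquad C_\mu=1[H_0\ge\mu].
\]
Its row does not depend on the remaining freedom in the projections. Indeed, $\Pi_+$ is block diagonal and acts only on the factors $\C^2$. The operator $C_\mu$ is a polynomial in $H_0$, and $\kappa F_i\kappa$, $\kappa G_j\kappa$ are fixed linear combinations of $\kappa_0,\kappa_s,\kappa_{t'},T_s,T_{t'}$ and their adjoints. So only normalized traces of words in $E_s,E_t$ occur, and these are determined by $k$ and $c_{st}$.

These rows are computable algebraic vectors, and we round them as follows. The operators $1,F_1,P,G_1,Q$ are linearly independent, so their Gram matrix is invertible. Hence the rows of $0,1,F_1,P,1-G_1,1-Q$ affinely span the five-dimensional space of all rows. We can therefore find a convex combination $A'$ of these six operators such that $(1-\eps^2)A+\eps^2A'$ has a rational row, and we use that row instead.

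This completes the definition of $p_\eps$. It is computable whether or not the angle problem has a solution, and it has at most $8+4|V|+2|\cE|$ arms.

\begin{lemma}\label{complete}
If the angle problem has a matrix solution, then $p_\eps$ is fakeable.
\end{lemma}

\begin{proof}
The solution gives one reference model that serves for all arms. Let $\psi$ be the canonical purification of the density matrix of $\tau_0$. That matrix commutes with the reference algebra, so $\av{A^T\otimes B}=\tau_0(AB)$ for $A,B$ in the algebra. This reproduces $p_\eps$, and $\ACE=0$ by (\ref{ace}) and (\ref{zero}).
\end{proof}

\subsection*{What a classical statistician concludes}

\begin{lemma}\label{classical}
The table $p_\eps$ has a classical model, $L_C(p_\eps)\ge1/300$, and $L_Q(p_\eps)\ge0$.
\end{lemma}

\begin{proof}
Take any quantum model of $p_\eps$, and let $B\in\{F_1,P,G_1,Q\}$. In the corresponding arm $z$ of the first kind put $A_B=A_z$ if $B\in\{F_1,P\}$, and $A_B=1-A_z$ otherwise. The table gives $\av{A_B\otimes1}=\av{A_B\otimes B}=\tau_0(B)$. As $A_B^2\le A_B$,
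\begin{equation}\label{sos}
\|(A_B\otimes1-1\otimes B)\psi\|^2\le\av{B}-\tau_0(B),\qquad\ACE=\sum_B\big(\av{B}-\tau_0(B)\big).
\end{equation}
So $L_Q\ge0$. This is the natural bound.

In a classical model all operators are functions on a probability space. Let $A$ be the decision function of the arm $1[D>0]$. The table gives $A_P\le P$ almost surely. Writing $D_+$ for the positive part of $D$, we get
\[
\tau_0(D_+)+\tau_0(Q)=\av{AP+(1-A)Q}\le\av{P}+\av{(1-A_P)Q}=\av{P}+\tau_0((1-P)Q).
\]
Together with (\ref{sos}) this yields $\ACE\ge\tau_0(D_+)-\tau_0(P(1-Q))$. The classical types contribute nothing to this difference. Block $v$ contributes $\sigma_v-\sigma_v^2\ge6/25$ times half its weight. So $\ACE\ge\frac6{25}\,\omega(1+2m)>1/300$.

It remains to find a classical model. We label outcomes by the indices of $F_i$ and $G_j$. In each arm, before rounding, the uniform mixture of the four classical types has one of the rows
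\[
(a;b)=\tfrac14(2,0,0;1,0,1),\quad\tfrac14(1,0,1;2,0,0),\quad\tfrac14(1,0,0;2,0,1),\quad\tfrac14(2,0,1;1,0,0),
\]
where $a$ belongs to $X=0$ and $b$ to $X=1$. The row of $p_\eps$ is entrywise at least $(1-\eps^2)\frac{24}{25}\ge\frac{23}{24}$ times this row. Take
\[
\pi=\frac1{24}\begin{pmatrix}10&1&4\\1&0&0\\4&0&4\end{pmatrix}.
\]
By (\ref{hall}) it suffices to check $\pi(S\times T)\le\frac{23}{24}(a(S)+b(T))$ when $S,T$ are not both full. If both contain $\{1,3\}$, then $a(S)+b(T)=1$ and $\pi(S\times T)\le23/24$. Otherwise we may add the index $2$ to both sets. For $S,T$ running through $\{2\},\{1,2\},\{2,3\},\{1,2,3\}$, the values of $24\,\pi(S\times T)$ and the minima of $24(a(S)+b(T))$ over the four rows are
\[
\begin{pmatrix}0&1&0&1\\1&12&5&16\\0&5&4&9\\1&16&9&*\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}0&6&0&6\\6&18&6&18\\0&6&6&12\\6&18&12&*\end{pmatrix},
\]
where $*$ marks the excluded case. The inequality holds in every entry.
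\end{proof}

\section{Faking the trial requires a solution}\label{sound}

\begin{proposition}\label{soundness}
If $L_Q(p_\eps)=0$ for a sequence of values $\eps\to0$, then the angle problem has a solution in an embeddable algebra.
\end{proposition}

We first show how threshold arms determine the spectrum of an operator.

\begin{lemma}\label{rigid}
Let $R\in(\cN,\tau)$ and $R_0\in(\cN_0,\tau_0)$ be self-adjoint. Suppose that $R_0$ has finite spectrum and $\|R_+\|_2\le\|(R_0)_+\|_2$. For each positive eigenvalue $\lambda$ of $R_0$ put $C_\lambda=1[R_0\ge\lambda]$, and suppose that some $0\le A_\lambda\le1$ in $\cN$ satisfies
\[
\tau(A_\lambda)\le\tau_0(C_\lambda),\qquad\tau(A_\lambda R)\ge\tau_0(C_\lambda R_0).
\]
Then $R_+$ and $(R_0)_+$ have the same spectral distribution, and $A_\lambda=1[R\ge\lambda]$.
\end{lemma}

\begin{proof}
Write $(R_0)_+=\sum x_\lambda C_\lambda$ with $x_\lambda>0$. Put $\tilde R=\sum x_\lambda A_\lambda$ and $q=\|(R_0)_+\|_2^2$. Then $\tau(\tilde RR_+)\ge\tau(\tilde RR)\ge q$. Moreover
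\[
\tau(A_\lambda A_\mu)\le\min\{\tau(A_\lambda),\tau(A_\mu)\}\le\tau_0(C_\lambda C_\mu),
\]
so $\|\tilde R\|_2^2\le q$. Hence $\|R_+-\tilde R\|_2^2\le q-2q+q=0$, and all these inequalities are equalities. For $\lambda=\mu$ they show that $A_\lambda$ is a projection of trace $\tau_0(C_\lambda)$. For $\lambda\ne\mu$ they show that these projections are nested.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{soundness}]
In Steps 1--3 we fix an $\eps$ with $L_Q(p_\eps)=0$. The constants in $O(\cdot)$ depend only on the angle problem.

\emph{Step 1: the first kind of arm gives a trace.} We use the argument known for synchronous correlations \cite{PSSTW,KPS}. Take a sequence of models of $p_\eps$ with $\ACE\to0$. Let $\cH$ be the direct sum of their spaces $\cH_B$, and let $\mathcal A$ be the $C^*$-algebra generated by the direct sums of their projections $F_i,G_j$. For $T\in B(\cH)$ with diagonal blocks $T_l$, put
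\[
\varphi(T)=\lim_l\av{1\otimes T_l},\qquad\varphi_z(T)=\lim_l\av{A_z\otimes T_l},
\]
along a free ultrafilter. For each of the four generators $B$ in (\ref{sos}), both $\varphi(TB)$ and $\varphi(BT)$ equal $\lim_l\av{A_B\otimes T_l}$. So Fact B applies and gives an embeddable algebra $(\cN,\tau)$. Since $0\le\varphi_z\le\varphi$, there are elements $0\le A_z\le1$ of $\cN$ with $\varphi_z=\tau(A_z\,\cdot\,)$ on $\mathcal A$.

By (\ref{sos}), $\tau(F_i)$ and $\tau(G_j)$ have their reference values. The table then shows that all $\tau(A_zF_i)$ and $\tau(A_zG_j)$ have their reference values. In the arm of $P$ we get $\tau(A_z)=\tau(A_zP)=\tau(P)$, so $A_z=P$. Thus $\tau(PQ)$ has its reference value too.

\emph{Step 2: the second kind of arm gives the blocks.} Lemma~\ref{rigid} applies to $R=D+1$. So $D$ has the reference distribution, and its spectral projections have the reference traces against all $F_i,G_j$. Put $e_v=1[D^2=\sigma_v^2]$ and $e_{\rm cl}=1-\sum_ve_v$. These projections commute with $P$ and $Q$, because $D^2$ does. Under $e_v$ the two projections generate a copy of $M_2(\C)$ in which they project onto $\vp$ and $\vq_v$ \cite{Halmos}. We can therefore define $F_2^\circ,G_2^\circ,h,h^\circ,\Pi_\pm,\kappa_v$ and the operators (\ref{TW}) in $\cN$ as before. The distribution of $h^\circ$ is the reference one, $\tau(\kappa_0)=\omega$, and $\tau(\kappa_v)=w$ for $v\ne0$.

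Put $K=F_2-F_2^\circ$. The reference values are
\[
\tau(e_0F_2)=\omega m\eps^2,\qquad\tau(e_sF_1)=w\eps^2,\qquad\tau(e_{s'}F_2)=\tau(e_{\rm cl}F_2)=0 .
\]
They imply $\|K\|_2^2=2\omega m\eps^2$ and $Ke_{s'}=Ke_{\rm cl}=0$. The remaining diagonal blocks of $K$ are $e_0F_2e_0$ and $-e_sF_1e_s$, so they have $1$-norm $O(\eps^2)$. Since $F_1=PF_1P$ and $P\kappa_vP=\av{\vp,\vk_v}^2Pe_v$,
\[
\|T_s\|_2^2=\eps^{-2}\tau(F_1e_0F_1e_s)\le\eps^{-2}\tau(F_1e_s)=w .
\]
The same statements hold for $G_2-G_2^\circ$ and $T_{s'}$, with $V$ and $V'$ exchanged. Consequently, for each $(s,t)\in\cE$,
\begin{equation}\label{est}
\|h-h^\circ\|_2=O(\eps),\qquad\tau(\Pi_+(h-h^\circ))=O(\eps^2),\qquad\|\kappa(h-h^\circ)\kappa-\eps H\|_1=O(\eps^2).
\end{equation}
Conjugation by $2\kappa_0-1$ sends $H$ to $-H$. Hence
\begin{equation}\label{budget}
\|H_+\|_2^2=\|W\|_2^2\le(\gamma_s^2+\gamma_{t'}^2)\,w=\|(H_0)_+\|_2^2 ,
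\end{equation}
where $H_0$ still denotes the reference operator.

\emph{Step 3: the third kind of arm tests $H$.} For any $0\le A\le1$ put
\[
\delta=\tau(\Pi_+(1-A))+\tau(\Pi_-A).
\]
Then $\|(A-\Pi_+)(1-\kappa)\|_2^2\le\delta$, and so $\|A-\Pi_+-\kappa A\kappa\|_2^2\le2\delta$. By (\ref{est}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{first}
\tau(Ah)=\tau(Ah^\circ)+\eps\,\tau(AH)+O(\eps^2+\eps\sqrt\delta).
\end{equation}
Also $\tau(Ah^\circ)\le\tau(h^\circ_+)-g\delta$, where $g>0$ is the smallest modulus of a nonzero eigenvalue of $h^\circ$. It does not depend on $\eps$.

Formula (\ref{first}) holds in the reference model as well. For $\Pi_++C_\mu$, which has $\delta=0$, it gives the value $\tau(h_+^\circ)+\eps\,\tau_0(C_\mu H_0)+O(\eps^2)$. Rounding changes this by $O(\eps^2)$. Let $A_\mu\in\cN$ be the operator of this arm. Since $h$ is a linear combination of the $F_i$ and $G_j$, the number $\tau(A_\mu h)$ has the same value. Using $O(\eps\sqrt\delta)\le g\delta/2+O(\eps^2)$, we obtain
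\[
g\delta/2\le\eps\big(\tau(A_\mu H)-\tau_0(C_\mu H_0)\big)+O(\eps^2).
\]
By (\ref{budget}) this implies $\delta=O(\eps)$. Further, $\tau(A_\mu)=\tau(\Pi_+)+\tau_0(C_\mu)+O(\eps^2)$. Thus $\bar A_\mu=\kappa A_\mu\kappa$ satisfies
\begin{equation}\label{approx}
\tau(\bar A_\mu)\le\tau_0(C_\mu)+O(\eps),\qquad\tau(\bar A_\mu H)\ge\tau_0(C_\mu H_0)-O(\eps).
\end{equation}

\emph{Step 4: the limit $\eps\to0$.} With (\ref{budget}) and (\ref{approx}), the computation in the proof of Lemma~\ref{rigid} gives $\|H_+-\sum x_\mu\bar A_\mu\|_2^2=O(\eps)$. Since $|H|$ commutes with $\kappa_0$, we have $\gamma_vT_v=2\kappa_0H_+\kappa_v$ for $v=s,t'$. So every $T_v$ is within $O(\sqrt\eps)$, in $2$-norm, of an element of $\kappa_0\cN\kappa_v$ whose operator norm is bounded independently of $\eps$. The $T_v$ therefore define elements of a tracial ultraproduct of the algebras $\cN$ along $\eps\to0$. We now work in this ultraproduct, which is embeddable.

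There (\ref{budget}) and (\ref{approx}) hold without error terms, and Lemma~\ref{rigid} applies to $H$. It shows that $W^*W$, as an operator under $\kappa_s+\kappa_{t'}$, has the eigenvalues $\mu_1^2,\mu_2^2$, each with weight $w$.

First let $s\ne t$ be in the same group. Then $c_{st}=0$, so $\{\mu_1,\mu_2\}=\{\gamma_s,\gamma_{t'}\}$ and
\[
(\gamma_s+\gamma_{t'})\,w=\|W\|_1\le\gamma_s\|T_s\|_1+\gamma_{t'}\|T_{t'}\|_1 .
\]
On the other hand $\|T_v\|_1\le\|T_v\|_2\|\kappa_v\|_2\le w$. Equality must hold, which forces $T_v^*T_v=\kappa_v$. Thus, for every $v\ne0$, the operator $E_v=T_vT_v^*$ is a projection under $\kappa_0$ with trace $w$.

Now take any $(s,t)\in\cE$. Substitute $W^*W$ in the polynomial (\ref{char}) and compress by $\kappa_s$. The result is
\[
\gamma_s^2\gamma_{t'}^2\,\big(T_s^*E_{t'}T_s-c_{st}\kappa_s\big)=0 ,
\]
so $E_sE_{t'}E_s=c_{st}E_s$. For $t=s$ this gives $E_s=E_{s'}$. As $w/\omega=1/k$, the $E_s$ solve (\ref{angle}) in the corner of $\kappa_0$.
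\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take the angle problem of Proposition~\ref{angles} and put $n_0=8+4|V|+2|\cE|$. For $r=3$ let $p_{M,l}=p_\eps$ with $\eps=1/(25m+l)$, repeating an arm until there are $n$ arms. Then (a) is Lemma~\ref{classical}, (b) follows from Lemma~\ref{complete}, and (c) follows from Proposition~\ref{soundness}.

For $r>3$ rename the outcome $2$ as $r-1$. In any model let $F_1,P$ be the events $Y=0$ and $Y\le1$ without the drug, and let $G_1,Q$ be the events $Y=r-1$ and $Y\ge1$ with the drug. These define a three-outcome model of $p_\eps$. Instead of (\ref{ace}) we have
\[
\ACE\ge\av{F_1+Q+(r-2)(P+G_1)}-(r-1),
\]
with equality if only the outcomes $0,1,r-1$ occur. The reference value of the right side is $0$, since $\tau_0(F_1+Q)=\tau_0(P+G_1)=1$. This gives (b). It also shows that the effect is at least the sum of the four nonnegative terms in (\ref{sos}), which is the effect of the three-outcome model. So (a) and (c) carry over.
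\end{proof}

\section{Some quantum bounds can be computed}

The third outcome level is necessary. This follows from the known reduction of two binary measurements to qubits \cite{Masanes}. We include the argument to complete the classification.

\begin{proposition}\label{binary}
Let $r=2$ or $n\le2$. Then every pair $(p,\ACE)$ arising from a quantum model arises from a mixture of at most $n(2r-1)+2$ two-qubit models. For a rational table with a quantum model, $L_Q(p)$ is an algebraic number that can be computed exactly.
\end{proposition}

\begin{proof}
The pairs arising from two-qubit models form a compact semialgebraic set in an affine space of dimension $n(2r-1)+1$. By Carath\'eodory's theorem its convex hull $\mathcal K$ is compact and semialgebraic, and consists of mixtures of the stated length.

In a finite-dimensional model, one of the two systems carries at most two binary measurements. Dilate them to projective ones. By Jordan's lemma they decompose into blocks of dimension at most two. The model is therefore a mixture of pure models of Schmidt rank at most two, and each of these can be compressed to two qubits. So its pair lies in $\mathcal K$. An arbitrary model is a limit of finite-dimensional compressions, so its pair lies in $\mathcal K$ too. Quantifier elimination over the reals \cite{Tarski} now computes $L_Q(p)$.
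\end{proof}

Thus, for one drug and any fixed number $n\ge n_0$ of arms, the best quantum bound is computable for two outcome levels and for no larger number. We do not know the least possible $n_0$; the proposition shows that it is at least three.

\section{No computable amount of entanglement suffices}

For a binary outcome, one pair of qubits and some classical noise can fake whatever can be faked. With three outcomes this fails as badly as possible.

\begin{corollary}
Fix $n\ge n_0$ and $r\ge3$. Among classically conclusive, fakeable tables, the least Schmidt rank of a model with $\ACE=0$ is not bounded by any computable function of the table.
\end{corollary}

\begin{proof}
A model of Schmidt rank $d$ can be compressed to $\C^d\otimes\C^d$. For given $d$, the existence of such a model with $\ACE=0$ is decidable \cite{Tarski}. A computable bound would make fakeability decidable.
\end{proof}

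The verdict on a drug can also depend on how the separation of decision and response is formalized. In the algebraic language of \cite{JB}, it is natural to replace the tensor product by the requirement that the $A_z$ commute with the $B^x_y$ on one Hilbert space. Call this a \emph{commuting model}.

\begin{corollary}
Fix $n\ge n_0$ and $r\ge3$. Some classically conclusive table has $L_Q>0$ and yet has a commuting model with $\ACE=0$.
\end{corollary}

\begin{proof}
The semidefinite hierarchy of \cite{NPA} converges to the commuting models. Impose on it the linear constraints given by the table and by $\ACE=0$. By compactness, some level is infeasible exactly when there is no commuting model with effect zero, and each level can be decided. This gives an algorithm that never halts on a fakeable table. By Corollary~\ref{undec}, it also fails to halt on some classically conclusive table with $L_Q>0$.
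\end{proof}

These results do not suggest that real patients carry such entanglement. The number $n_0$ is large, the tables are exact, and the positive bound in Theorem~\ref{main}(c) can be arbitrarily small, although the faked effect in (b) is always at least $1/300$. Valid quantum bounds, such as the natural ones, remain available. What cannot be had, once there are three outcomes and enough arms, is the property that distinguishes the Balke--Pearl bounds in the classical case: a computable rule that draws every conclusion about the effect which the data justify.

\end{document}
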